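\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\title{An Exact Compactness Condition for Fractional Hemivariational Inequalities to Inherit Approximate Controllability under All Lipschitz Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inclusion ${}^CD_t^\alpha q\in Aq+Bu+H\partial F(t,q)$, $0<\alpha<1$, which underlies fractional hemivariational inequalities. Here $A$ generates a $C_0$-semigroup on a separable Banach space $X$, the operators $B$ and $H:X^*\to X$ are bounded, and the Lipschitz constant of $F(t,\cdot)$ belongs to $L^r$ for some $r>1/\alpha$. Kumbhakar, Deeksha and Pandey showed that the inclusion inherits approximate controllability from its linear part if $\alpha>1/2$, $X$ is super-reflexive and the semigroup is compact. We prove that inheritance holds for all $B$ and $F$ if and only if $(\lambda-A)^{-1}H$ maps weak$^*$ null sequences to norm null sequences. In particular, for a compact semigroup it holds for every $H$ exactly when $X$ is reflexive. If $(\lambda-A)^{-1}H$ is not compact and $(\lambda-A)^{-1}B$ is compact, we construct, for any initial state, a time-dependent potential for which every control has a solution and yet no solution ends in a prescribed ball.
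\end{abstract}

\section{Introduction}
Hemivariational inequalities go back to the work of Panagiotopoulos \cite{Pan} on mechanical systems with nonsmooth and nonconvex energies. Their approximate controllability was studied in Hilbert spaces by Liu and Li \cite{LL} and by Liu, Li and Motreanu \cite{LLM}, and for Caputo derivatives by Li, Li and Liu \cite{LLL}. These are inheritance results: if the linear part is approximately controllable, so is the perturbed system. For semilinear equations this point of view is older; see Naito and Seidman \cite{NS}.

Kumbhakar, Deeksha and Pandey \cite{KDP} carried the fractional theory to Banach spaces. They considered, on $I=[0,a]$, the inequality
\begin{equation}\label{HV}
\begin{cases}
\dual{-{}^CD_t^\alpha q(t)+Aq(t)+Bu(t)}{v^*}+F^0(t,q(t);H^*v^*)\ge0,\quad v^*\in X^*,\\
q(0)=x_0,
\end{cases}
\end{equation}
through the inclusion
\begin{equation}\label{DI}
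{}^CD_t^\alpha q(t)\in Aq(t)+Bu(t)+H\partial F(t,q(t)),\qquad q(0)=x_0.
\end{equation}
Here $A$ generates a $C_0$-semigroup $\{T(t)\}_{t\ge0}$ on a separable Banach space $X$, and $B:U\to X$ and $H:X^*\to X$ are bounded linear operators. The symbols $F^0$ and $\partial F$ denote the Clarke directional derivative and subdifferential. They proved inheritance for potentials that are Lipschitz in the state, assuming that $\frac12<\alpha<1$, that $X$ is super-reflexive and that $T(t)$ is compact for $t>0$.

Later work keeps assumptions of the same kind. Gupta and Dabas \cite{GD} treat Riemann--Liouville derivatives in Hilbert spaces with compact solution operators. The recent controllability theorem of Jindal, Arora and Mohan \cite{JAM} for neutral problems assumes a compact resolvent family and a uniformly convex dual, hence a super-reflexive space.

Our aim is to find how far the assumptions of \cite{KDP} on $X$ and $A$ can be weakened. The answer is a condition on one operator:
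\begin{itemize}
\item[(K)] if $x_n^*\to0$ weak$^*$ in $X^*$, then $\norm{(\lambda-A)^{-1}Hx_n^*}\to0$.
\end{itemize}
For separable $X$, any generator $A$, any $0<\alpha<1$, and the potentials of \cite{KDP} (Hypotheses (F1)--(F3) below), we obtain the following.
\begin{itemize}
\item[(i)] Problem \eqref{DI} inherits approximate controllability for all $B$, $F$ and $x_0$ if and only if (K) holds (Theorem \ref{main}). This decides the question for each individual triple $(X,A,H)$.
\item[(ii)] Suppose that $(\lambda-A)^{-1}H$ is not compact and $(\lambda-A)^{-1}B$ is compact. The latter holds, for instance, with finitely many scalar controls. For each $x_0$ there is a time-dependent potential such that every control has a solution, but no solution ends in a prescribed ball (Theorem \ref{noncompact}). Thus compactness cannot be replaced by the assumption that the problem is solvable.
\item[(iii)] If the semigroup is compact, inheritance for all $B$, $F$, $x_0$ and $H$ is equivalent to reflexivity of $X$. In a Hilbert space with $H$ the identity, inheritance for all $B$, $F$ and $x_0$ is equivalent to compactness of the resolvent. On $\ell^s$ with $1<s<2$ it always holds (Corollary \ref{cor}).
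\end{itemize}

The closest negative results that we know of concern Peano's existence theorem. They are due to Dieudonn\'e \cite{Di}, Yorke \cite{Yo}, Cellina \cite{Ce} (nonreflexive spaces), Godunov \cite{Go} (all infinite-dimensional Banach spaces), and H\'ajek and Johanis \cite{HJ}. These authors are free to use any continuous vector field, and there is no generator and no control. Here the field must have the form $H\partial F$ with $A$ and $H$ given, and the obstruction must survive every control of an approximately controllable system. In (ii) it must also leave every control with a solution.

The remaining sections are as follows.
\begin{itemize}
\item[(1)] Section 2 collects the tools and the hypotheses.
\item[(2)] Section 3 proves the characterization and constructs the counterexamples.
\item[(3)] Section 4 applies them to two heat equations.
\item[(4)] Section 5 is an appendix with the proofs of three auxiliary lemmas.
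\end{itemize}

\section{Preliminaries}
Throughout, $X$ is a real separable Banach space, $U$ is a separable Hilbert space and $0<\alpha<1$. Controls belong to $L^p(I,U)$ for a fixed $p\in(1/\alpha,\infty)$. For $\alpha>\frac12$ one may take $p=2$, as in \cite{KDP}. The closed unit ball of a space $Y$ is $\ball_Y$. We fix $M$ and $\omega\ge0$ with $\norm{T(t)}\le Me^{\omega t}$, and write $R(\lambda)=(\lambda-A)^{-1}$ for $\lambda>\omega$.

\subsection{Fractional calculus and solution operators}
Let $I^\alpha h(t)=\Gamma(\alpha)^{-1}\int_0^t(t-s)^{\alpha-1}h(s)\,ds$. We shall use the classical inequality
\begin{equation}\label{pos}
\int_0^bh(t)\,I^\alpha h(t)\,dt\ge0,\qquad h\in L^\infty(0,b).
\end{equation}
It holds because $t^{\alpha-1}$ is a positive mixture of the functions $e^{-\sigma t}$, $\sigma>0$, and $v=e^{-\sigma\cdot}*h$ satisfies $\int_0^bhv=\frac12v(b)^2+\sigma\int_0^bv^2$.

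Let $\xi_\alpha$ be the Wright probability density on $(0,\infty)$, which decays faster than every exponential. The solution operators are
\[
S_\alpha(t)=\int_0^\infty\xi_\alpha(\tau)T(t^\alpha\tau)\,d\tau,\qquad
P(t)=\alpha t^{\alpha-1}\int_0^\infty\tau\xi_\alpha(\tau)T(t^\alpha\tau)\,d\tau .
\]
It is known \cite{Ba,ZJ} that $S_\alpha$ is strongly continuous, that $\norm{P(t)}\le Ct^{\alpha-1}e^{Ct}$, and that the Laplace transform of $P$ equals $R(s^\alpha)$ for large $s$. We write $(P*g)(t)=\int_0^tP(t-s)g(s)\,ds$.

\begin{lemma}\label{P}
Let $1/\alpha<r<\infty$ and let $r'$ be the conjugate exponent.
\begin{itemize}
\item[(i)] $P:(0,\infty)\to\mathcal L(X)$ is real analytic.
\item[(ii)] The map $g\mapsto P*g$ sends bounded subsets of $L^r(I,X)$ to bounded equicontinuous subsets of $C(I,X)$.
\item[(iii)] $P$ is a limit in $L^{r'}(I,\mathcal L(X))$ of step functions $\sum_j\one_{E_j}D_jR(\lambda)$ with $D_j\in\mathcal L(X)$.
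\item[(iv)] If $y^*\in D(A^*)$, $g\in L^r(I,X)$ and $v=P*g$, then
$\dual v{y^*}=I^\alpha\big[\dual g{y^*}+\dual v{A^*y^*}\big]$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Complexify $X$ and choose $\vartheta\in(\pi/2,\pi)$ with $\alpha\vartheta<\pi/2$. Then $\norm{R(s^\alpha)}\le C|s|^{-\alpha}$ for large $|s|$ with $|\arg s|\le\vartheta$. By the analytic representation theorem \cite[Theorem 2.6.1]{ABHN}, $s^{-1}R(s^\alpha)$ is the Laplace transform of an $\mathcal L(X)$-valued function holomorphic in a sector. Its derivative is $P$.

(ii) We have $P\in L^{r'}(I,\mathcal L(X))$, since $(1-\alpha)r'<1$. Apply H\"older's inequality and the continuity of translations.

(iii) Each $P(t)$ has the form $\int_0^\infty\varphi(\sigma)T(\sigma)\,d\sigma$ with $\varphi\in L^1(e^{\omega\sigma}d\sigma)$. For $\varphi\in C_c^1(0,\infty)$, integration by parts gives $\int\varphi T=\big(\int(\lambda\varphi+\varphi')T\big)R(\lambda)$. By density, $P(t)$ is a norm limit of operators $DR(\lambda)$. Now approximate $P$ by step functions whose nonzero values are values of $P$.

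(iv) Invert the Laplace transform in
\[
\dual{R(s^\alpha)x}{y^*}=s^{-\alpha}\big(\dual x{y^*}+\dual{R(s^\alpha)x}{A^*y^*}\big)
\]
and use Fubini's theorem.
\end{proof}

\subsection{Multivalued maps}
We need only the following fixed point theorem.
\begin{theorem}[\cite{Gl}]\label{fixed}
Let $Q$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every multimap $Q\multimap Q$ with closed graph and nonempty convex values has a fixed point.
\end{theorem}

\subsection{Compactness in Banach spaces}
Since $X$ is separable, $\ball_{X^*}$ is weak$^*$ compact and metrizable. By the Krein--\v Smulian theorem, an element of $X^{**}$ belongs to $X$ exactly when it is weak$^*$ sequentially continuous.

\begin{lemma}\label{comp}
Let $Y$ be a Banach space and $C\in\mathcal L(Y,X)$.
\begin{itemize}
\item[(i)] Suppose that $R(\lambda)C$ is compact. Then there is a compact set containing $(P*g)(t)$ for all $t\in I$ and all measurable $g$ such that $g(s)\in\gamma(s)C(\ball_Y)$ a.e.\ for some $\gamma$ with $\norm\gamma_{L^p}\le1$.
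\item[(ii)] If $R(\lambda)C$ is not compact, there are arbitrarily small $\tau>0$ for which $P(\tau)C$ is not compact.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By Lemma \ref{P}(iii), these vectors are uniformly approximated by finite sums $\sum_jD_j\int_{E_j'}R(\lambda)g(s)\,ds$, where the $D_j$ do not depend on $t$ or $g$. Each integral lies in a fixed multiple of the compact convex set $\overline{R(\lambda)C(\ball_Y)}$.

(ii) Otherwise the analytic function $P(\cdot)C$ vanishes modulo compact operators for small $\tau$, hence for all $\tau$. Its Laplace transform is then compact, and so is $R(\lambda)C$ by the resolvent identity.
\end{proof}

\begin{lemma}\label{pair}
Let $C\in\mathcal L(X^*,X)$ be noncompact. There is $\kappa>0$ such that, for every norm compact set $\mathcal K\subset X^{**}$ and every $\epsilon>0$, there are $x^*,y^*\in\ball_{X^*}$ with
\[
\dual{Cx^*}{y^*}\ge2\kappa,\qquad |\xi(x^*)|\le\epsilon\ \text{ and }\ |\xi(y^*)|\le\epsilon\quad\text{for all }\xi\in\mathcal K .
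\]
\end{lemma}
\begin{proof}
Choose $\kappa>0$ and $v_n^*\in\frac12\ball_{X^*}$ with $\norm{Cv_n^*-Cv_m^*}\ge5\kappa$ for $n\ne m$. Given $\mathcal K$ and $\epsilon$, use the Arzel\`a--Ascoli theorem to pass to a subsequence with $|\xi(v_n^*-v_1^*)|\le\epsilon$ on $\mathcal K$. Let $E\subset X^{**}$ be the span of a finite $\epsilon$-net of $\mathcal K$. Since $E$ contains no bounded $\kappa$-separated sequence, some $x^*=v_n^*-v_1^*$ satisfies $\operatorname{dist}(Cx^*,E)>2\kappa$. This distance is the norm of $Cx^*$ on the annihilator of $E$ in $X^*$. Hence there is $y^*\in\ball_{X^*}$, annihilated by $E$, with $\dual{Cx^*}{y^*}\ge2\kappa$. It satisfies $|\xi(y^*)|\le\epsilon$ on $\mathcal K$.
\end{proof}

The next lemma is a form of a classical fact about operator ranges. It is proved in the Appendix.
\begin{lemma}\label{range}
If $\dim X=\infty$ and $\mathcal C\subset X$ is compact, convex and symmetric, there is a compact operator $B:\ell^2\to X$ with dense range such that $B(\ell^2)\cap\operatorname{span}\mathcal C=\{0\}$.
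\end{lemma}

\subsection{Nonsmooth analysis}
For a locally Lipschitz function $\Phi:X\to\mathbb R$, put
\[
\Phi^0(x;v)=\limsup_{y\to x,\ t\downarrow0}\frac{\Phi(y+tv)-\Phi(y)}t,\qquad
\partial\Phi(x)=\{f\in X^*:\dual{\cdot}{f}\le\Phi^0(x;\cdot)\}.
\]
The function $\Phi^0$ is upper semicontinuous, and $\Phi^0(x;\cdot)$ is the support function of the weak$^*$ compact convex set $\partial\Phi(x)$ \cite[Section 2.1]{Cl}. Write $[s]_\delta=\max\{-\delta,\min\{s,\delta\}\}$. The two lemmas below are proved in the Appendix. The second is a special case of results of Borwein, Moors and Wang \cite{BMW}.

\begin{lemma}\label{series}
Let $(x_n^*)\subset\ball_{X^*}$ be weak$^*$ null and let $e_n\in\mathbb R$. Let $\phi_n:X\to[0,1]$ be $L_n$-Lipschitz with $L_n\ge1$ and $\sum_n\phi_n\le2$. Let $\delta_n>0$ satisfy $\sum_n\delta_nL_n<\infty$. Then
\[
\Phi(x)=\sum_n\phi_n(x)\big[\dual x{x_n^*}-e_n\big]_{\delta_n}
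\]
is $(2+\sum_n\delta_nL_n)$-Lipschitz, and every $f\in\partial\Phi(x)$ has the form
\[
f=\sum_n(\gamma_nx_n^*+\theta_n\zeta_n),\qquad 0\le\gamma_n\le\phi_n(x),\quad|\theta_n|\le\delta_n,\quad\zeta_n\in\partial\phi_n(x),
\]
where $\gamma_n=\phi_n(x)$ whenever $|\dual x{x_n^*}-e_n|<\delta_n$.
\end{lemma}

\begin{lemma}\label{maximal}
For every continuous seminorm $N$ on $X$ there is a function $\Phi$ with $|\Phi(x)-\Phi(y)|\le N(x-y)$ and $\partial\Phi(x)=\{f\in X^*:|f|\le N\}$ for all $x,y\in X$.
\end{lemma}

The Hahn--Banach theorem and the identity $c_0^*=\ell^1$ give one more fact. If $(z_n^*)$ is weak$^*$ null, then
\begin{equation}\label{ell1}
|\dual vf|\le L\sup_n|\dual v{z_n^*}|\ \text{ for all }v
\quad\Longrightarrow\quad f=\sum_n\gamma_nz_n^*\ \text{ with }\ \sum_n|\gamma_n|\le L .
\end{equation}

\subsection{Hypotheses}
We keep the hypotheses of \cite{KDP} on the linear system and on $F:I\times X\to\mathbb R$.
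\begin{itemize}
\item[(U)] The set $\{(P*Bu)(a):u\in L^p(I,U)\}$ is dense in $X$.
\item[(F1)] $F(\cdot,x)$ is measurable for each $x$.
\item[(F2)] $F(t,\cdot)$ is locally Lipschitz for a.e.\ $t$.
\item[(F3)] There are $r\in(1/\alpha,\infty)$ and $\eta\in L^r(I)$ such that, for a.e.\ $t$, we have $\norm f\le\eta(t)$ for all $x\in X$ and $f\in\partial F(t,x)$.
\end{itemize}
By Lebourg's mean value theorem, (F2) and (F3) say that $F(t,\cdot)$ is $\eta(t)$-Lipschitz.

By the resolvent identity, Hypothesis (K) does not depend on $\lambda$. It holds exactly when $K=R(\lambda)H$ is compact and $K^*(X^*)\subset X$. In particular, if $H^*(X^*)\subset X$, which is automatic for reflexive $X$, then (K) just says that $K$ is compact.

\section{Main Result}
\begin{definition}
A function $q\in C(I,X)$ is a \emph{mild solution} of \eqref{DI} with control $u$ if
\[
q=S_\alpha(\cdot)x_0+P*(Bu+g)
\]
for some measurable $g:I\to X$ with $g(t)\in H\partial F(t,q(t))$ a.e. Mild solutions on $[0,b]\subset I$ are defined in the same way. The problem is \emph{approximately controllable} if the values $q(a)$, over all controls and all mild solutions, are dense in $X$.
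\end{definition}

Inequality \eqref{HV} makes sense when $H^*(X^*)\subset X$. In that case $H\partial F(t,x)$ is convex and weakly compact, with support function $v^*\mapsto F^0(t,x;H^*v^*)$. Hence $g\in H\partial F(t,x)$ if and only if $-\dual g{v^*}+F^0(t,x;H^*v^*)\ge0$ for all $v^*$. So whenever \eqref{HV} is defined, it is the same problem as \eqref{DI}.

\subsection{Novelty and Idea of the Proof}
Sufficiency of (K) is the easier half. We take from \cite{KDP} the idea of seeking a fixed point among selections rather than trajectories. We choose the control by a partition of unity, so that no duality map and no geometry of $X$ enter. That compactness of the resolvent passes to fractional solution operators is known; see Fan \cite{Fan}.

The main new part is necessity. Its building block is the potential
\[
\phi(x)\big[\dual x{x^*}-e(t)\big]_\delta ,
\]
where $e(t)$ is the predicted response to the force $Hx^*$. If the \emph{gate} $\phi$ equals $1$ throughout a time window, the solution stays in the slab where the truncation is inactive and receives this force. If the gate equals $0$, it does not. The unwanted term involving $\partial\phi$ is of size $\delta$. When $R(\lambda)H$ is not compact, there are infinitely many such blocks that barely interact with one another or with the controls.

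We use these blocks to pass a positive integer along time intervals that accumulate from the right at a time $b$. Intervals accumulating in this way are familiar from Godunov's construction \cite{Go}. The integer must grow at each passage. Read backwards in time, this is an infinite descent, so no solution can cross $b$. We place such obstructions at times $b_k\uparrow a$ and switch them off far from the prescribed ball. An initial phase of nonuniqueness gives every control a solution that is far enough away.

\subsection{Some basic results about controllability}
\begin{lemma}\label{linear}
Suppose that $z^*=0$ is the only functional with $B^*R(\mu)^*z^*=0$ for all large $\mu$. Then (U) holds. In particular, (U) holds in the following two cases:
\begin{itemize}
\item[(i)] $B$ has dense range;
\item[(ii)] $\overline{B(U)}=\ker y^*$, where $y^*\ne0$ is not an eigenvector of $A^*$.
\end{itemize}
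\end{lemma}
\begin{proof}
If $z^*$ annihilates every $(P*Bu)(a)$, then $B^*P(t)^*z^*=0$ on $(0,a)$, and by analyticity on $(0,\infty)$. The Laplace transform gives $B^*R(\mu)^*z^*=0$ for large $\mu$. This proves the first assertion, and (i) follows because $R(\mu)^*$ is injective. In case (ii) we get $R(\mu)^*z^*\in\mathbb Ry^*$. Since $\mu R(\mu)^*z^*\to z^*$ weak$^*$, also $z^*\in\mathbb Ry^*$. If $z^*\ne0$, then $y^*$ is an eigenvector of $R(\mu)^*$ and hence of $A^*$, which is excluded.
\end{proof}

\begin{theorem}\label{suff}
Assume (K) and (F1)--(F3). Then \eqref{DI} has a mild solution for every $x_0$ and every control. If (U) also holds, then \eqref{DI} is approximately controllable.
\end{theorem}
\begin{proof}
The dual of the separable space $L^{r'}(I,X)$ consists of the weak$^*$ measurable $f:I\to X^*$ with $\norm{f(\cdot)}\in L^r$ \cite[Section 1.5]{CM}. Its subset $Q=\{f:\norm{f(t)}\le\eta(t)\text{ a.e.}\}$ is convex, and it is compact and metrizable in the weak$^*$ topology.

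\medskip\noindent\textbf{(STEP-I)} \emph{The map $f\mapsto P*Hf$ is continuous from $Q$ to $C(I,X)$.}
By (K), each $R(\mu)Hf$ is weakly measurable, hence measurable by Pettis' theorem. So $Hf=\lim_{\mu\to\infty}\mu R(\mu)Hf$ is measurable. Let $f_n\to f$ in $Q$ and let $E\subset I$ be measurable. The weak$^*$ integrals $\int_Ef_n$ converge weak$^*$ to $\int_Ef$. Since $K^*(X^*)\subset X$, the operator $K$ commutes with these integrals, and (K) gives $\int_EKf_n\to\int_EKf$ in norm. By Lemma \ref{P}(iii), $(P*Hf_n)(t)\to(P*Hf)(t)$ for each $t$. The convergence is uniform by Lemma \ref{P}(ii).

\medskip\noindent\textbf{(STEP-II)} \emph{Selections.}
For $q\in C(I,X)$, let $S(q)=\{f\in Q:f(t)\in\partial F(t,q(t))\text{ a.e.}\}$ and
\[
\Sigma_q(v)=\int_IF^0(t,q(t);v(t))\,dt,\qquad v\in L^{r'}(I,X).
\]
The integrand is measurable, because the upper limit defining $F^0$ can be taken over a fixed countable set of increments. The functional $\Sigma_q$ is continuous and sublinear. Testing with $v=\one_Ex$, for $x$ in a countable dense set, shows that $S(q)$ is the set of linear functionals dominated by $\Sigma_q$. It is therefore convex, and nonempty by the Hahn--Banach theorem. If $q_n\to q$, Fatou's lemma gives $\limsup_n\Sigma_{q_n}(v)\le\Sigma_q(v)$. Hence $S$ has closed graph.

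\medskip\noindent\textbf{(STEP-III)} \emph{The fixed point.}
Let $f\mapsto u_f$ be any continuous map from $Q$ to $L^p(I,U)$. By Theorem \ref{fixed}, the multimap
\[
f\mapsto S\big(S_\alpha(\cdot)x_0+P*(Bu_f+Hf)\big)
\]
has a fixed point $f$, which yields a mild solution with control $u_f$. Constant maps give the first assertion.

Now assume (U), and fix $z\in X$ and $\epsilon>0$. The vectors $z_f=z-S_\alpha(a)x_0-(P*Hf)(a)$, $f\in Q$, form a compact set. Cover it by finitely many open balls of radius $\epsilon$ centred at points $(P*Bu_j)(a)$. Let $(\theta_j)$ be a subordinate continuous partition of unity and put $u_f=\sum_j\theta_j(z_f)u_j$. The resulting solution satisfies $\norm{q(a)-z}=\norm{(P*Bu_f)(a)-z_f}<\epsilon$.
\end{proof}

If $X$ is reflexive, the selection $f$ above is strongly measurable, so these are also solutions in the sense of \cite{KDP}.

\subsection{Loss of controllability without compactness}
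\begin{theorem}\label{noncompact}
Suppose that $R(\lambda)H$ is not compact and $R(\lambda)B$ is compact. Let $x_0\in X$ and $\varrho>0$.
\begin{itemize}
\item[(a)] There is $F$ satisfying (F1)--(F3), with $\eta$ constant, such that every control has a mild solution on $I$, and every mild solution, for every control, satisfies $\norm{q(a)}>\varrho$.
\item[(b)] There is $F$ satisfying (F1)--(F3), with $\eta$ constant, such that no control has a mild solution on $I$.
\end{itemize}
\end{theorem}
\begin{proof}
Call $\tau>0$ \emph{admissible} if $P(\tau)H$ is not compact, and let $\kappa(\tau)$ be the constant of Lemma \ref{pair} for this operator. By Lemma \ref{comp}(ii) there are arbitrarily small admissible numbers. Write $w_u=S_\alpha(\cdot)x_0+P*Bu$.

\medskip\noindent\textbf{(STEP-I)} \emph{Time windows.}
Choose an admissible $\tau_*<a$ and put $\kappa_*=\kappa(\tau_*)$. Choose $h_*\in(0,\tau_*/2)$ so small that, with $J_*=[a-\tau_*,a-\tau_*+h_*]$,
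\begin{equation}\label{near0}
\norm{(P(t-s)-P(\tau_*))H}\le\kappa_*,\qquad s\in J_*,\ t\in[a-h_*,a].
\end{equation}
Set $\Lambda=\max\{3,(\varrho+3)/(\kappa_*h_*)\}$. Fix $a-h_*<b_1<b_2<\cdots$ with $b_k\to a$.

In each interval $(b_k,b_{k+1})$ we build a \emph{ladder}. Its data depend on $k$, which we usually suppress. Choose admissible $\tau_1,\tau_2,\dots$ with $\sum_i\tau_i<b_{k+1}-b_k$, and let $\kappa_i=\kappa(\tau_i)$. For $i\ge0$ put $t_i=b_k+\sum_{j>i}\tau_j$. Thus $t_i\downarrow b_k$ and $t_{i-1}-t_i=\tau_i$. Choose disjoint nondegenerate closed intervals $J_i\subset(b_k,b_{k+1})$, with left endpoints $t_i$, so short that
\begin{equation}\label{near}
\norm{(P(t-s)-P(\tau_i))H}\le\kappa_i,\qquad s\in J_i,\ t\in J_{i-1},\ i\ge1 .
\end{equation}
For $i,m\ge1$ we define a window $W_{i,m}\subset J_i$. If $i$ is even, put $W_{i,m}=J_i$. If $i$ is odd, Lemma \ref{P}(ii) gives numbers $h_{i,1}\ge h_{i,2}\ge\dots>0$ such that
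\begin{equation}\label{drift}
\norm{q(t)-q(t')}\le4^{-m-1}\kappa_{i+1}|J_{i+1}|\qquad\text{for }|t-t'|\le h_{i,m},
\end{equation}
whenever $q=w_u+P*g$ with $\norm u_{L^p}\le i$ and $\norm g_{L^\infty}\le\Lambda\norm H$. We then choose disjoint nondegenerate closed intervals $W_{i,m}\subset J_i\cap(t_i,t_i+h_{i,m}]$.

In both cases put $c_{i,m}=\kappa_i|W_{i,m}|$. For even $i$, this number does not depend on $m$.

\medskip\noindent\textbf{(STEP-II)} \emph{Gates and tolerances.}
We use \emph{ladder indices} $\nu=(k,i,m)$, with $k,i,m\ge1$, and \emph{escape indices} $\nu=(*,n)$, with $n\ge1$. Each index will carry two functionals $x_\nu^*,y_\nu^*\in\ball_{X^*}$. They are chosen in STEP-III, and no constant in the present step depends on them. Put
\[
\psi_{i,m}(x)=\frac{\dual x{y_{i,m}^*}}{c_{i,m}},\qquad
\chi(x)=\min\Big\{1,\big(\varrho+2-\sup_n|\dual x{y_{*,n}^*}|\big)^+\Big\}.
\]
Fix Lipschitz functions $\beta_m:\mathbb R\to[0,1]$, $m\ge0$, such that
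\begin{align*}
&\beta_0=0\text{ on }(-\infty,\tfrac14],&&\beta_0=1\text{ on }[\tfrac34,\infty),\\
&\beta_m=1\text{ on }(-\infty,\tfrac12-4^{-m}],&&\beta_m=0\text{ on }[\tfrac12-2\cdot4^{-m-1},\infty)\qquad(m\ge1).
\end{align*}
Define the gates by
\begin{align}
\phi_{i,m}&=\chi\cdot\beta_m(G_{i,m}),&G_{i,m}&=\sup_{n\ge m}|\psi_{i+1,n}|&&(i\text{ odd}),\label{odd}\\
\phi_{i,m}&=\chi\cdot\Big(\pi_{i,m}-\max_{n\le m-2}\pi_{i,n}\Big)^+,&\pi_{i,n}&=\beta_0(\psi_{i+1,n})&&(i\text{ even}),\label{even}
\end{align}
where an empty maximum is $0$. For even $i$ we have $\phi_{i,m}\le\max_{n\le m}\pi_{i,n}-\max_{n\le m-2}\pi_{i,n}$. For odd $i$ the windows are disjoint. Hence in both cases
\begin{equation}\label{two}
\sum_m\one_{W_{i,m}}(t)\,\phi_{i,m}(x)\le2 .
\end{equation}

For $\nu=(k,i,m)$, let $\mathcal R(\nu)$ consist of the indices $(k,i+1,n)$ with $n\ge m$ if $i$ is odd, and with $n\le m$ if $i$ is even. In both cases $\underline c_\nu=\inf_{\nu'\in\mathcal R(\nu)}c_{\nu'}$ is positive. So there is $L_\nu\ge1$ with
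\begin{equation}\label{lip}
|\phi_\nu(x)-\phi_\nu(x')|\le L_\nu\sup\big\{|\dual{x-x'}{y_{\nu'}^*}|:\nu'\in\mathcal R(\nu)\text{ or $\nu'$ an escape index}\big\}.
\end{equation}
With $M_1=1+\int_0^a\norm{P(s)H}ds$, set
\begin{equation}\label{tol}
\delta_\nu=\frac{2^{-m}}{L_\nu}\min\Big\{1,\frac{\underline c_\nu}{8M_1}\Big\},\qquad
\epsilon_\nu=\frac1{1+\Lambda}\min\Big\{\frac{\delta_\nu}2,\frac{c_\nu}8\Big\}.
\end{equation}

\medskip\noindent\textbf{(STEP-III)} \emph{The functionals.}
Write $Z_\nu=\{x_\nu^*,y_\nu^*\}$. Let $\tau_\nu=\tau_i$ for $\nu=(k,i,m)$, and $\tau_\nu=\tau_*$ for an escape index. We claim that the functionals can be chosen to form a weak$^*$ null family with
\begin{equation}\label{signal}
\dual{P(\tau_\nu)Hx_\nu^*}{y_\nu^*}\ge2\kappa(\tau_\nu)\qquad\text{for all }\nu,
\end{equation}
and such that, for every ladder index $\nu=(k,i,m)$ and $z^*\in Z_\nu$,
\begin{gather}
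|\dual{w_u(t)}{z^*}|\le\epsilon_\nu\qquad\text{for }t\in I,\ \norm u_{L^p}\le i,\label{noise}\\
\int_0^a\sup\big\{|\dual{P(s)Hv^*}{z^*}|:v^*\in Z_{\nu'},\ \nu'\ne\nu\big\}\,ds\le\epsilon_\nu .\label{cross}
\end{gather}
For each ladder index choose $s_\nu\in(0,a)$ with $\int_0^{s_\nu}\norm{P(s)H}ds\le\epsilon_\nu/2$. For \eqref{cross} it suffices that the supremum be at most $\epsilon_\nu/(2a)$ on $[s_\nu,a]$.

Enumerate all indices and proceed by induction. At the $j$-th index $\nu$, apply Lemma \ref{pair} to $P(\tau_\nu)H$. Require both new functionals to have absolute value
\begin{itemize}
\item at most $1/j$ on the first $j$ terms of a fixed dense sequence in $X$;
\item at most $\epsilon_{\nu'}/(2a)$ on $\{H^*P(s)^*z^*:s\in[s_{\nu'},a],\ z^*\in Z_{\nu'}\}\subset X^{**}$, for each earlier ladder index $\nu'$.
\end{itemize}
If $\nu=(k,i,m)$, require them in addition to have absolute value
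\begin{itemize}
\item at most $\epsilon_\nu/(2a)$ on $\{P(s)Hv^*:s\in[s_\nu,a],\ v^*\in Z_{\nu'}\}$, for each earlier index $\nu'$;
\item at most $\epsilon_\nu$ on $\{w_u(t):t\in I,\ \norm u_{L^p}\le i\}$.
\end{itemize}
These finitely many sets are relatively compact, by Lemmas \ref{P}(i) and \ref{comp}(i). This proves the claim.

\medskip\noindent\textbf{(STEP-IV)} \emph{The potential.}
For $t\in J_*$, let $F(t,\cdot)$ be the function of Lemma \ref{maximal} for the seminorm $\Lambda\sup_n|\dual\cdot{x_{*,n}^*}|$. For $t$ in an interval $J_i$, $i\ge1$, of one of the ladders, put
\[
F(t,x)=\sum_m\one_{W_{i,m}}(t)\,\phi_{i,m}(x)\big[\dual x{x_{i,m}^*}-e_{i,m}(t)\big]_{\delta_{i,m}},
\]
where $e_\nu$ is the continuous function
\[
e_\nu(t)=\int_{W_\nu\cap[0,t]}\dual{P(t-s)Hx_\nu^*}{x_\nu^*}\,ds .
\]
At all other times put $F(t,\cdot)=0$. Then $F$ is measurable in $t$. It is $\Lambda$-Lipschitz in $x$ by Lemma \ref{series}, \eqref{two} and \eqref{tol}.

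Apply Lemma \ref{series}, and expand the elements of $\partial\phi_\nu$ by means of \eqref{lip} and \eqref{ell1}. On $J_*$, apply \eqref{ell1} directly. We find that every $f\in\partial F(s,x)$ has a representation
\begin{equation}\label{rep}
f=\sum_\nu(\gamma_\nu x_\nu^*+\gamma_\nu'y_\nu^*),\qquad\sum_\nu(|\gamma_\nu|+|\gamma_\nu'|)\le\Lambda,
\end{equation}
in which, for each ladder index $\nu=(k,i,m)$,
\begin{equation}\label{coef}
0\le\gamma_\nu\le\one_{W_\nu}(s)\phi_\nu(x),\qquad|\gamma_\nu'|\le\one_{J_{i-1}}(s)\frac{c_\nu}{8M_1},
\end{equation}
and
\begin{equation}\label{slab}
\gamma_\nu=\one_{W_\nu}(s)\phi_\nu(x)\qquad\text{if }|\dual x{x_\nu^*}-e_\nu(s)|<\delta_\nu .
\end{equation}
To see the bound on $\gamma_\nu'$, note that $y_\nu^*$ arises only from gates $\nu'=(k,i-1,n)$ with $\nu\in\mathcal R(\nu')$. Each of them contributes at most $\delta_{\nu'}L_{\nu'}\le2^{-n}c_\nu/(8M_1)$.

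\medskip\noindent\textbf{(STEP-V)} \emph{Closed and open gates.}
Let $q=w_u+P*g$ be a mild solution, and let $\nu=(k,i,m)$ with $i\ge\norm u_{L^p}$. We prove that
\begin{align}
\phi_\nu(q(\cdot))\equiv0\text{ on }W_\nu&\quad\Longrightarrow\quad|\psi_\nu(q(\cdot))|\le\tfrac14\text{ on }J_{i-1},\label{off}\\
\phi_\nu(q(\cdot))\equiv1\text{ on }W_\nu&\quad\Longrightarrow\quad\psi_\nu(q(\cdot))\ge\tfrac34\text{ on }J_{i-1}.\label{on}
\end{align}
For a.e.\ $s$, write $g(s)=Hf(s)$ with $f(s)$ as in \eqref{rep}. The coefficients are used only for pointwise bounds, so they need not be measurable. Suppose that $\gamma_\nu=\sigma\one_{W_\nu}$ a.e.\ on $[0,t]$, where $\sigma\in\{0,1\}$. For $z^*\in Z_\nu$, the estimates \eqref{noise}--\eqref{coef} give
\begin{equation}\label{key}
\Big|\dual{q(t)}{z^*}-\sigma\int_{W_\nu\cap[0,t]}\dual{P(t-s)Hx_\nu^*}{z^*}\,ds\Big|
\le(1+\Lambda)\epsilon_\nu+\frac{c_\nu}8\one_{\{t\ge t_{i-1}\}} .
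\end{equation}
The right-hand side is always at most $c_\nu/4$, and it is at most $\delta_\nu/2$ if $t<t_{i-1}$. Taking $\sigma=0$ and $z^*=y_\nu^*$ proves \eqref{off}.

Now assume that $\phi_\nu(q(\cdot))\equiv1$ on $W_\nu$. Suppose that $|\dual{q(t)}{x_\nu^*}-e_\nu(t)|\ge\delta_\nu$ somewhere in $W_\nu$, and let $t$ be the first such point. By \eqref{coef} and \eqref{slab}, $\gamma_\nu=\one_{W_\nu}$ a.e.\ on $[0,t]$. Since $t<t_{i-1}$, estimate \eqref{key} with $z^*=x_\nu^*$ bounds the same quantity by $\delta_\nu/2$, a contradiction. Hence $\gamma_\nu=\one_{W_\nu}$ a.e.\ on $I$. For $t\in J_{i-1}$ and $z^*=y_\nu^*$, the integral in \eqref{key} is at least $\kappa_i|W_\nu|=c_\nu$, by \eqref{near} and \eqref{signal}. This proves \eqref{on}.

\medskip\noindent\textbf{(STEP-VI)} \emph{Infinite descent.}
Suppose that a mild solution satisfies $\norm{q(a)}\le\varrho$. Choose $k$ with $\norm{q(t)}\le\varrho+1$ on $[b_k,a]$, and work in the $k$-th ladder. There $\chi(q(t))=1$.

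Let $i$ be odd. The sequence $(y_{i+1,n}^*)_n$ is bounded and weak$^*$ null, and $c_{i+1,n}$ does not depend on $n$. So $G_{i,m}\to0$ uniformly on the compact set $q(I)$ as $m\to\infty$. We may therefore define
\[
m_i=\min\{m\ge1:\phi_{i,m}(q(t))\ne0\text{ for some }t\in W_{i,m}\}.
\]
Let $i\ge\norm u_{L^p}+3$ be odd, and write $m=m_i$. At some $t\in W_{i,m}$ we have $G_{i,m}(q(t))<\frac12-2\cdot4^{-m-1}$. The Lipschitz constant of $G_{i,m}$ is at most $(\kappa_{i+1}|J_{i+1}|)^{-1}$. Hence \eqref{drift} gives, for all $t'\in W_{i,m+1}$,
\[
G_{i,m+1}(q(t'))\le G_{i,m}(q(t))+4^{-m-1}<\tfrac12-4^{-m-1}.
\]
Thus the gate $(i,m+1)$ equals $1$ on its whole window. The gates $(i,n)$ with $n\le m-1$ vanish on theirs, by the definition of $m_i$.

By \eqref{off} and \eqref{on}, on $J_{i-1}$ we have $\pi_{i-1,m+1}(q)=1$ and $\pi_{i-1,n}(q)=0$ for $n\le m-1$. By \eqref{even}, the gate $(i-1,m+1)$ equals $1$ on its window $J_{i-1}$. A second application of \eqref{on} gives $\psi_{i-1,m+1}(q)\ge\frac34$ on $J_{i-2}$. By \eqref{odd}, all gates $(i-2,n)$ with $n\le m+1$ vanish there. Consequently
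\[
m_{i-2}\ge m_i+2\qquad\text{for all large odd }i .
\]
This is an infinite strictly decreasing sequence of positive integers, which is impossible. Hence $\norm{q(a)}>\varrho$.

\medskip\noindent\textbf{(STEP-VII)} \emph{Every control has a solution.}
Given $u$, put $f_n=\Lambda\one_{J_*}x_{*,n}^*$ and $q_n=w_u+P*Hf_n$. By the choice of $F$ on $J_*$, we have $f_n(t)\in\partial F(t,q_n(t))$ for $t<a-h_*$. For $t\in[a-h_*,a]$, \eqref{near0} and \eqref{signal} give
\[
\dual{q_n(t)}{y_{*,n}^*}\ge\varrho+3-\sup_{s\in I}|\dual{w_u(s)}{y_{*,n}^*}| .
\]
Since $w_u(I)$ is compact, the right-hand side exceeds $\varrho+2$ for large $n$. For such $n$ and $t$, the function $\chi$ vanishes near $q_n(t)$, and so $\partial F(t,q_n(t))=\{0\}$. Hence $q_n$ is a mild solution, and (a) is proved.

For (b), repeat the construction with $\chi\equiv1$. STEP-VI then gives a contradiction for every mild solution, whatever its final value.
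\end{proof}

\subsection{Loss of controllability without weak$^*$ continuity}
One case remains, and it occurs only in nonreflexive spaces. Here $H\partial F$ can imitate the classical discontinuous scalar field that equals $-1$ for $s>0$ and $1$ for $s\le0$, although $\partial F$ has closed graph.

\begin{theorem}\label{nonreflexive}
Suppose that $R(\lambda)H$ is compact but (K) fails. Then there are a compact operator $B:\ell^2\to X$ satisfying (U) and a Lipschitz function $F:X\to\mathbb R$, independent of $t$, such that for $x_0=0$ no control has a mild solution on any interval $[0,b]$ with $0<b\le a$.
\end{theorem}
\begin{proof}
\textbf{(STEP-I)} \emph{A functional that detects the discontinuity.}
There is a weak$^*$ null sequence $(x_n^*)$ with $R(\lambda)Hx_n^*\to v\ne0$. Choose $w^*\in X^*$ with $\dual v{w^*}>0$.

If $A$ is not a multiple of the identity, we also require that $w^*$ is not an eigenvector of $R(\lambda)^*$. This is possible for the following reason. The half-space $\{w^*:\dual v{w^*}>0\}$ is closed under addition and spans $X^*$. If it consisted of eigenvectors, they would all have the same eigenvalue, and $R(\lambda)$ would be a multiple of the identity.

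Put $y^*=R(\lambda)^*w^*\in D(A^*)$. If $A$ is not a multiple of the identity, then $y^*$ is not an eigenvector of $A^*$, because $R(\lambda)^*$ is injective. We have $\dual{Hx_n^*}{y^*}\to\dual v{w^*}>0$. After dropping finitely many terms and rescaling, we may assume that
\begin{equation}\label{normal}
\norm{x_n^*}\le1,\qquad\dual{Hx_n^*}{y^*}=1\qquad\text{for all }n .
\end{equation}

\medskip\noindent\textbf{(STEP-II)} \emph{The control operator.}
Call a pair $(u,g)$ \emph{small} if $\norm u_{L^p}\le1$ and $g$ is measurable with $g(s)\in4H(\ball_{X^*})$ a.e. We construct a compact $B$ satisfying (U), and a continuous $\Theta:X\to\mathbb R$ with $\Theta(0)=0$, with the following property. For every small pair, $q=P*(Bu+g)$ satisfies
\begin{equation}\label{scalar}
\Theta(q)=I^\alpha\big[\dual g{y^*}+h_0\big]\qquad\text{for some }h_0\in C(I)\text{ with }h_0(0)=0 .
\end{equation}
If $A$ is not a multiple of the identity, take any compact $B$ with $\overline{B(\ell^2)}=\ker y^*$, and take $\Theta=y^*$. Lemma \ref{linear}(ii) gives (U). Lemma \ref{P}(iv) gives \eqref{scalar} with $h_0=\dual q{A^*y^*}$.

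If $A$ is a multiple of the identity, then so is each $P(t)$, and $H$ is compact. Since (K) fails, $\dim X=\infty$. Take $B$ from Lemma \ref{range} with $\mathcal C=\overline{H(\ball_{X^*})}$. It satisfies (U) by Lemma \ref{linear}(i). The set $\mathcal D=B(\ball_{\ell^2})$ is compact. For some fixed $n$, all small pairs satisfy $(P*Bu)(t)\in n\mathcal D$ and $(P*g)(t)\in n\mathcal C$. Addition is continuous and injective on the compact set $n\mathcal D\times n\mathcal C$. So $\Theta(d+c)=\dual c{y^*}$ defines a continuous function on $n\mathcal D+n\mathcal C$, and we extend it to $X$ by Tietze's theorem. Lemma \ref{P}(iv) gives \eqref{scalar} with $h_0=\dual{P*g}{A^*y^*}$.

\medskip\noindent\textbf{(STEP-III)} \emph{The potential.}
By Lemma \ref{comp}(i), there is a compact set $Q\subset X$ containing $(P*(Bu+g))(t)$ for all small pairs and all $t\in I$. Let $O=\{\Theta>0\}$ and $d=\operatorname{dist}(\cdot,X\setminus O)$. The functions
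\[
\phi_n=\min\{1,nd\}-\min\{1,(n-1)d\}
\]
are nonnegative and $2n$-Lipschitz, and $\sum_n\phi_n=\one_O$. Choose $\delta_n>0$ with $(1+\norm{H^*y^*})\sum_n2n\delta_n\le\frac14$. Pass to a subsequence of $(x_n^*)$ so that $|\dual x{x_n^*}|<\delta_n$ on $Q$. Define
\[
F(x)=\dual x{x_1^*}-2\sum_n\phi_n(x)\big[\dual x{x_n^*}\big]_{\delta_n}.
\]
By Lemma \ref{series}, $F$ is Lipschitz and $\partial F(x)\subset4\ball_{X^*}$ for all $x$. The series in that lemma converge in norm, so \eqref{normal} gives
\begin{equation}\label{jump}
\big|\dual{Hf}{y^*}-(1-2\cdot\one_O(x))\big|\le\tfrac12,\qquad x\in Q,\ f\in\partial F(x).
\end{equation}

\medskip\noindent\textbf{(STEP-IV)} \emph{There is no solution.}
Let $q=P*(Bu+g)$ be a mild solution on $[0,b]$. After decreasing $b$ and extending $u$ and $g$ by zero, the pair $(u,g)$ is small. Decrease $b$ again so that $|h_0|\le\frac14$ on $[0,b]$. Put $h=\dual g{y^*}+h_0$. By \eqref{scalar} and \eqref{jump}, a.e.\ on $[0,b]$ we have $h\le-\frac14$ where $I^\alpha h>0$, and $h\ge\frac14$ where $I^\alpha h\le0$. Then \eqref{pos} yields
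\[
0\le\int_0^bh\,I^\alpha h\,dt\le-\frac14\int_0^b|I^\alpha h|\,dt .
\]
So $I^\alpha h=0$ on $[0,b]$. But then $h\ge\frac14$ a.e., which forces $I^\alpha h>0$ on $(0,b]$. This is a contradiction.
\end{proof}

\subsection{Main Result: the characterization}
\begin{theorem}\label{main}
Let $0<\alpha<1$, let $A$ generate a $C_0$-semigroup on a separable Banach space $X$, and let $H\in\mathcal L(X^*,X)$. The following are equivalent.
\begin{itemize}
\item[(a)] Hypothesis (K) holds.
\item[(b)] Problem \eqref{DI} is approximately controllable for all $U$ and $B$ satisfying (U), all $F$ satisfying (F1)--(F3), and all $x_0\in X$.
\item[(c)] Problem \eqref{DI} with $u=0$ has a mild solution on $I$ for all $F$ satisfying (F1)--(F3) and all $x_0\in X$.
\end{itemize}
If $H^*(X^*)\subset X$, so that \eqref{HV} is defined, they are also equivalent to:
\begin{itemize}
\item[(d)] Statement (b) holds for those $B$, $F$ and $x_0$ for which every control has a mild solution on $I$.
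\end{itemize}
\end{theorem}
\begin{proof}
By Theorem \ref{suff}, (a) implies (b), (c) and (d). Suppose that (a) fails. If $R(\lambda)H$ is not compact, choose a compact $B:\ell^2\to X$ with dense range. It satisfies (U) by Lemma \ref{linear}, and Theorem \ref{noncompact} shows that (b), (c) and (d) fail. If $R(\lambda)H$ is compact, Theorem \ref{nonreflexive} shows that (b) and (c) fail. This last case cannot occur when $H^*(X^*)\subset X$.
\end{proof}

\begin{corollary}\label{cor}
Consider property (b) of Theorem \ref{main}.
\begin{itemize}
\item[(i)] Let $A$ have compact resolvent, as it does when the semigroup is compact. Then (b) holds for every $H$ if and only if $X$ is reflexive. If $X$ is not reflexive, (b) fails for some $H$ of rank one.
\item[(ii)] Let $X$ be a Hilbert space, identified with its dual, and let $H$ be the identity. Then (b) holds if and only if $A$ has compact resolvent.
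\item[(iii)] Let $X=\ell^s$ with $1<s<\infty$. Then (b) holds for every generator $A$ and every $H$ if and only if $s<2$.
\end{itemize}
\end{corollary}
\begin{proof}
In a reflexive space, (K) means that $R(\lambda)H$ is compact. This gives (ii) and one half of (i). If $\xi\in X^{**}\setminus X$ and $x_1\ne0$, then $Hx^*=\xi(x^*)x_1$ violates (K), which completes (i). For $s<2$, every operator $\ell^{s'}\to\ell^s$ is compact by Pitt's theorem \cite[Proposition 2.c.3]{LT}. For $s\ge2$, take $A=0$ and let $H$ be the inclusion of $\ell^{s'}$ in $\ell^s$.
\end{proof}

\begin{remark}
Both structural assumptions of \cite{KDP} can thus be strictly weakened. The space $(\bigoplus_n\ell^1_n)_{\ell^2}$ is reflexive but not super-reflexive, and multiplication by $-n$ on the $n$-th block generates a compact semigroup on it. The translation group on $L^2$ of the circle contains no compact operator, but its generator has compact resolvent. In both examples (K) holds for every $H$.
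\end{remark}

\begin{remark}
Necessity of (K) refers to the whole class of operators $B$ and potentials $F$. A particular system, for instance one with $F=0$, can be approximately controllable without it. The potentials of Theorem \ref{noncompact} are nonsmooth and depend on time, and we do not claim that they can be taken smooth, autonomous or of integral form. In Theorem \ref{nonreflexive} the operator $B$ is part of the construction, and controllability fails because there is no solution.
\end{remark}

\section{Application}
We first consider a heat equation on the line, controlled from a bounded interval. Let $X=U=L^2(\mathbb R)$, let $A=\partial_\theta^2$ with domain $W^{2,2}(\mathbb R)$, and let $h\in L^\infty(\mathbb R)$. The problem is
\begin{equation}\label{line}
\dual{-{}^CD_t^\alpha y+\partial_\theta^2y+\one_{(0,1)}u}{v}+F^0(t,y;hv)\ge0\quad(v\in L^2(\mathbb R)),\qquad y(0)=x_0 .
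\end{equation}
Here $B$ and $H$ are the multiplications by $\one_{(0,1)}$ and $h$. The semigroup is analytic but not compact, so the theorem of \cite{KDP} does not apply.

\begin{proposition}
Fix $x_0$. Problem \eqref{line} is approximately controllable for every $F:I\times L^2(\mathbb R)\to\mathbb R$ satisfying (F1)--(F3) if and only if
\begin{equation}\label{decay}
\int_n^{n+1}h(\theta)^2\,d\theta\to0\qquad\text{as }|n|\to\infty .
\end{equation}
If \eqref{decay} fails, for instance if $h=1$, then for every $\varrho>0$ there is such an $F$ for which every control has a solution and all solutions satisfy $\norm{y(a)}_{L^2}>\varrho$.
\end{proposition}
\begin{proof}
Passing to adjoints, $R(\lambda)H$ is compact exactly when multiplication by $h$ is compact from $W^{2,2}$ to $L^2$. The Sobolev inequality on unit intervals gives
\[
\norm{hv}_{L^2}^2\le C\norm v_{W^{2,2}}^2\sup_n\int_n^{n+1}h^2 .
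\]
Under \eqref{decay}, this multiplication is therefore the norm limit of the multiplications by $h\one_{(-n,n)}$, which are compact by Rellich's theorem. If \eqref{decay} fails, take the integer translates of a test function equal to $1$ on $[0,1]$. They tend weakly to zero, but their products with $h$ do not tend to zero in norm. So (K) is equivalent to \eqref{decay}. The same criterion shows that $R(\lambda)B$ is compact.

It remains to check (U). If $R(\mu)z=0$ on $(0,1)$ for all large $\mu$, then $T(t)z=0$ on $(0,1)$ for all $t>0$. Since $T(t)z$ is real analytic in $\theta$, it vanishes on $\mathbb R$, and so $z=0$. Lemma \ref{linear} gives (U). Now apply Theorems \ref{suff} and \ref{noncompact}.
\end{proof}

Our second example is the heat equation on $(0,\pi)$ with an integral coupling, which is treated in \cite[Section 4]{KDP} in Lebesgue spaces. We pose the inclusion in the nonreflexive space $X=C_0(0,\pi)$, so that targets must be approximated uniformly. The Dirichlet Laplacian generates a compact semigroup on $X$, and $X^*$ consists of the finite measures on $(0,\pi)$. Let $L\in C([0,\pi]^2)$ satisfy $L(0,\cdot)=L(\pi,\cdot)=0$, and put
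\[
(H\mu)(\theta)=\int_{(0,\pi)}L(\theta,\theta')\,d\mu(\theta').
\]

\begin{proposition}
For these $X$, $A$ and $H$, property (b) of Theorem \ref{main} holds if and only if $L(\cdot,0)=L(\cdot,\pi)=0$.
\end{proposition}
\begin{proof}
If the condition holds, then $\{L(\theta,\cdot):\theta\in[0,\pi]\}$ is a compact subset of $X$. A weak$^*$ null sequence tends to zero uniformly on it, which gives (K). Conversely, the Dirac mass at $\theta'$ tends to zero weak$^*$ as $\theta'$ approaches an endpoint, and its image under $H$ is $L(\cdot,\theta')$. Since $R(\lambda)$ is injective, (K) forces $L(\cdot,0)=L(\cdot,\pi)=0$.
\end{proof}

So approximate controllability in the uniform norm is always inherited for $L=\sin\theta\sin\theta'$, but not for $L=\sin\theta$, although both the semigroup and $H$ are compact in each case.

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{range}]
Give $\Omega=(\ball_X)^{\mathbb N}$ the product topology, which is completely metrizable. For $b\in\Omega$, put $B_bu=\sum_n2^{-n}u_nb_n$. This operator from $\ell^2$ to $X$ is compact and depends continuously on $b$ in norm. Let $E_{k,m}$ be the set of $b$ such that $B_bu\in m\mathcal C$ for some $u$ with $\norm u\le m$ and $u_k=1$. It is closed, because balls in $\ell^2$ are weakly compact.

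If $b\in E_{k,m}$, then
\[
b_k\in2^k\Big(m\mathcal C+\Big\{\sum_{n\ne k}2^{-n}u_nb_n:|u_n|\le m\Big\}\Big),
\]
and this compact set depends only on the other coordinates of $b$. As $\dim X=\infty$, the set $E_{k,m}$ has empty interior. The sequences that are dense in $\ball_X$ form a dense $G_\delta$ subset of $\Omega$. By Baire's theorem, one such sequence $b$ lies in no $E_{k,m}$. Since $\operatorname{span}\mathcal C=\bigcup_mm\mathcal C$, the operator $B_b$ has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma \ref{series}]
Let $\Phi_N$ be the sum of the terms with $n>N$. Then
\[
|\Phi_N(y+v)-\Phi_N(y)|\le2\sup_{n>N}|\dual v{x_n^*}|+\norm v\sum_{n>N}\delta_nL_n .
\]
For $N=0$ this gives the Lipschitz bound. It also shows that any choice of $f_N\in\partial\Phi_N(x)$ tends to zero weak$^*$.

Let $f\in\partial\Phi(x)$ and put $\theta_n=[\dual x{x_n^*}-e_n]_{\delta_n}$. Clarke's sum, product and chain rules \cite[Section 2.3]{Cl} give
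\[
f=\sum_{n\le N}(\gamma_n^Nx_n^*+\theta_n\zeta_n^N)+f_N,\qquad f_N\in\partial\Phi_N(x),
\]
where $\gamma_n^N$ and $\zeta_n^N$ satisfy the conditions in the statement. Along a diagonal subsequence, $\gamma_n^N\to\gamma_n$ and $\zeta_n^N\to\zeta_n\in\partial\phi_n(x)$ weak$^*$ for every $n$. The $n$-th term has norm at most $\phi_n(x)+\delta_nL_n$, which is summable. Hence we may pass to the limit.
\end{proof}

\begin{proof}[Proof of Lemma \ref{maximal}]
We use a category argument, as in \cite{BMW}. The bounded functions $\Phi$ with $|\Phi(x)-\Phi(y)|\le N(x-y)$ form a complete space in the uniform metric. Fix $x,v\in X$ and $\epsilon>0$. Consider the open set of those $\Phi$ for which
\[
\Phi(x+tv)-\Phi(x)>t(N(v)-\epsilon)\qquad\text{for some }t\in(0,\epsilon).
\]
This set is dense. Indeed, given $\Phi$, the function $\widetilde\Phi=\min\{\Phi,\ \Phi(x)-2tN(v)+N(\cdot-x)\}$ is within $2tN(v)$ of $\Phi$, and $\widetilde\Phi(x+tv)-\widetilde\Phi(x)=tN(v)$. By Baire's theorem, some $\Phi$ satisfies $\Phi^0(x;v)=N(v)$ for all $x$ and $v$ in a countable dense set. Since $\Phi^0$ is upper semicontinuous and $\Phi^0(x;v)\le N(v)$, the equality holds for all $x$ and $v$.
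\end{proof}

\end{document}
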